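# Budgeted Multiple-Expert Deferral from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model to route inputs among experts is expensive if every expert must be consulted on every example. DeSalvo, Mohri, Mohri and Zhong (2025) gave an algorithm that consults few of them, and proved generalization and label complexity bounds for it. Their result has a square-root form and a stronger polylogarithmic form, which they prove separately. We give one short, self-contained proof of both, for the original thresholds. Its only probabilistic tool is a self-normalized inequality, which we derive in a few lines from Ville's inequality. It measures the estimation error against the number of queries instead of the number of rounds. The polylogarithmic bound then reduces to one quadratic inequality, and its leading term improves by a factor equal to the number of experts.

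## 1. Introduction

A deferral system sends each input to one of several experts, who may be people or pretrained models. To learn where to send an input, it must find out which experts err on which training examples, and each such observation has a price.

DeSalvo et al. (2025) formalized this as *budgeted deferral*. Their algorithm keeps a shrinking set of candidate routers and queries an expert with a probability that reflects how much the candidates disagree. Their main result says that the best router is never discarded, that all survivors are nearly optimal, and that few queries are made. In the realizable case, $T$ rounds cost $\widetilde O(\sqrt T)$ queries with a fixed elimination threshold and $O(\log^3 T)$ queries with an adaptive one.

The difficulty in the stronger bound is a circularity: the threshold depends on the past query probabilities, which in turn depend on the threshold. The existing proof handles it with several martingale inequalities, a nonlinear recursion, and an induction with undetermined constants. Can the full result be reached without this machinery? We show that it can.

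**Contributions.** Sections 2 and 3 recall the setting and the algorithm. Sections 4 and 5 state the generalization and label complexity bounds for both thresholds, with explicit constants. Appendix A contains the entire proof. Appendix B shows that it also covers the single-stage setting and the realized number of queries.

**Novelty.** The proof rests on three observations.

1. The estimated loss difference between two surviving routers is bounded by a multiple of the query indicator. A self-normalized inequality therefore gives one deviation bound that fits both thresholds.
2. The same inequality shows that a count and its conditional expectation have nearly equal square roots. This replaces all the other concentration arguments.
3. The circularity needs to be resolved only once, at the final round, where it is a quadratic inequality.

| Step | DeSalvo et al. (2025) | This paper |
|---|---|---|
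| Deviations, fixed threshold | Azuma's inequality | Lemma 5 |
| Deviations, adaptive threshold | Variance computation and Freedman's inequality, in the form of Kakade and Tewari (2008) | The same bound, reused |
| Observed versus expected counts | Cesa-Bianchi and Gentile (2008), and two more Bernstein-type bounds | Lemma 5 |
| Union bound for deviations | Pairs of routers and all rounds | Single routers |
| Polylogarithmic count | Recursion solved by induction | One quadratic inequality |

The original argument for the fixed threshold was already short, and the saving there is modest. Most of the gain is in the polylogarithmic form, which now costs only a few additional lines.

**Related Work.** The closest proofs are those of DeSalvo et al. (2025, Appendices D and F), and we know of no other proof of their result. They adapt the analysis of IWAL by Beygelzimer, Dasgupta and Langford (2009) and its refinement by Cortes et al. (2019). Our deterministic step, Lemma 6, is a condensed version of the IWAL argument, which builds on the disagreement coefficient of Hanneke (2007). Comparing each hypothesis only with the best one is also an established device (Beygelzimer et al., 2010).

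We claim no novelty for the concentration inequality. It combines a scalar inequality of Delyon (2009) with the normal mixture of Robbins (1970) and de la Peña, Klass and Lai (2004). Howard et al. (2020, 2021) develop such combinations systematically. Our contribution is to reduce the whole analysis to this one inequality.

## 2. Two-stage deferral framework

There are $n_e\ge2$ experts. Examples $(x,y,\mathbf c)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y\times\{0,1\}^{n_e}$, where $c_k$ is the cost of deferring to expert $k$. Let $\mathcal R$ be a finite set of routing functions. A multi-class loss $\ell$ defines the surrogate loss of Mao et al. (2023),
$$
\mathsf L(r,x,y,\mathbf c)=\sum_{k=1}^{n_e}(1-c_k)\,\ell(r,x,k).
$$
Both $\ell$ and $\mathsf L$ are normalized to lie in $[0,1]$. We write $\mathcal E(r)=\mathbb E[\mathsf L(r,x,y,\mathbf c)]$, fix a minimizer $r^*\in\mathcal R$, and set $\mathcal E^*=\mathcal E(r^*)$. Throughout, $\delta\in(0,1)$.

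## 3. The budgeted algorithm

The algorithm of DeSalvo et al. uses prescribed distributions $q_t$ on the experts, with $q_{t,k}\ge q_{\min}>0$. It starts from $\mathcal R_1=\mathcal R$, and round $t$ proceeds as follows.

1. A fresh example $(x_t,y_t,\mathbf c_t)\sim\mathcal D$ is drawn. The costs stay hidden.
2. For each $k$, set $p_{t,k}=\max_{r,r'\in\mathcal R_t}\{\ell(r,x_t,k)-\ell(r',x_t,k)\}$.
3. Draw $k_t\sim q_t$ and $Q_t\sim\mathrm{Bernoulli}(p_{t,k_t})$. Query $c_{t,k_t}$ if $Q_t=1$.
4. Set $\widehat{\mathsf L}_t(r)=\dfrac{(1-c_{t,k_t})\,\ell(r,x_t,k_t)}{q_{t,k_t}\,p_{t,k_t}}$ if $Q_t=1$, and $\widehat{\mathsf L}_t(r)=0$ otherwise. Let $\mathcal E_t(r)=\frac1t\sum_{s\le t}\widehat{\mathsf L}_s(r)$.
5. Output a minimizer $r_t$ of $\mathcal E_t$ over $\mathcal R_t$, and keep $\mathcal R_{t+1}=\{r\in\mathcal R_t:\mathcal E_t(r)\le\mathcal E_t(r_t)+\Delta_t\}$.

Their pseudocode writes the minimization defining $r_t$ over $\mathcal R$. We follow their proofs, which take it over $\mathcal R_t$.

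**Thresholds.** The *fixed threshold*, from their Section 4, is
$$
\Delta_t=\Big(\frac1{q_{\min}}+1\Big)\sqrt{\frac8t\log\frac{2t(t+1)|\mathcal R|^2}{\delta}}. \tag{1}
$$
The *adaptive threshold*, from their Appendix F, is
$$
\Delta_t=\frac{2}{t\,q_{\min}}\big(\sqrt{P_t}+6\sqrt{a_t}\big)\sqrt{b_t}, \tag{2}
$$
where
$$
P_t=\sum_{s\le t}\sum_{k}p_{s,k},\qquad
a_t=\log\frac{(3+n_et)t^2}{\delta},\qquad
b_t=\log\frac{8t^2|\mathcal R|^2\log t}{\delta}.
$$
The last formula is undefined at $t=1$, where we replace $\log t$ by $1$. For both thresholds we set $\Delta_0=1$.

**Query counts.** Let $\mathbb E_{t-1}$ denote expectation conditional on the first $t-1$ rounds. These rounds determine $\mathcal R_t$. The realized and expected numbers of queries are
$$
\tau_T=\sum_{t\le T}Q_t,\qquad \mu_T=\sum_{t\le T}\mathbb E_{t-1}Q_t .
$$
The latter is what "expected number of queries" means in the proofs of DeSalvo et al. (Appendices D and F).

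## 4. Generalization Guarantees

**Theorem 1 (Generalization Bound).** *With either threshold, with probability at least $1-\delta$, the following hold for all $T\ge1$:*

- *$r^*\in\mathcal R_T$;*
- *$\mathcal E(r)-\mathcal E(r')\le2\Delta_{T-1}$ for all $r,r'\in\mathcal R_T$, and in particular for $r=r_T$ and $r'=r^*$;*
- *$\mathcal E(r_T)\le\mathcal E^*+\Delta_T$.*

For threshold (1), the first two items are the Two-Stage Generalization Bound of DeSalvo et al. For threshold (2), the third item is the generalization bound of their Appendix F. The proof is in Appendix A.

## 5. Label Complexity

Two parameters relate the loss of a router to its disagreement with $r^*$.

**Definition 2 (Slope Asymmetry).** Let $K_\ell\ge1$ be a constant such that, for all $r,r'\in\mathcal R$ and $\mathcal D$-almost every $(x,y,\mathbf c)$,
$$
\sum_k|\ell(r,x,k)-\ell(r',x,k)|\le K_\ell\sum_k(1-c_k)\,|\ell(r,x,k)-\ell(r',x,k)|.
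$$

DeSalvo et al. define $K_\ell$ as a worst-case ratio over cost vectors. Whenever their constant is finite it satisfies this inequality, which is all we use.

**Definition 3 (Disagreement Coefficient).** Let $\rho(r,r')=\mathbb E_x\sum_k|\ell(r,x,k)-\ell(r',x,k)|$ and $B(r^*,\epsilon)=\{r\in\mathcal R:\rho(r,r^*)\le\epsilon\}$. The disagreement coefficient is the least $\theta$ for which every $\epsilon>0$ satisfies
$$
\mathbb E_x\max_{r\in B(r^*,\epsilon)}\max_k|\ell(r,x,k)-\ell(r^*,x,k)|\le\theta\epsilon .
$$

This agrees with the original definition, since the maximum over cost vectors in the original $\rho$ is attained at $\mathbf c=0$.

**Theorem 4 (Label Complexity Bound).** *With probability at least $1-\delta$, the conclusions of Theorem 1 and the following bounds hold together for all $T\ge1$.*

*(a) With the fixed threshold,*
$$
\mu_T\le4\theta K_\ell\left(\mathcal E^*T+3\Big(\frac1{q_{\min}}+1\Big)\sqrt{8T\log\frac{2T(T+1)|\mathcal R|^2}{\delta}}\right).
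$$

*(b) With the adaptive threshold,*
$$
\tau_T\le8\theta K_\ell\,\mathcal E^*T+16\,G_T^2+100\,a_T,
\qquad
G_T=\frac{8\theta K_\ell}{q_{\min}}(2+\log T)\sqrt{n_eb_T}.
$$

Part (a) is the Two-Stage Label Complexity Bound of DeSalvo et al. For the adaptive threshold, their Appendix F states
$$
\tau_T\le8n_e\theta K_\ell\Big(\mathcal E^*T+O\big(\sqrt{\mathcal E^*T\log(T|\mathcal R|/\delta)}\big)\Big)+O\big(\log^3(T|\mathcal R|/\delta)\big),
$$
where $O(\cdot)$ treats $\theta$, $K_\ell$, $n_e$ and $q_{\min}$ as constants. Under the same convention, part (b) reads
$$
\tau_T\le8\theta K_\ell\,\mathcal E^*T+O\big(\log^2T\cdot\log(T|\mathcal R|/\delta)\big).
$$
It therefore implies their bound and removes the factor $n_e$ from the leading term. The proof is in Appendix A.

## 6. Conclusion

Once estimation error is measured against the number of queries, the square-root and polylogarithmic guarantees for budgeted deferral have the same proof. Bounding the number of queries by the number of rounds gives the first. Solving for the number of queries gives the second.

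## Appendix A. Proofs for Two-Stage Deferral

The only result we quote is Ville's inequality (Ville, 1939): a nonnegative supermartingale started at $1$ ever reaches $1/\eta$ with probability at most $\eta$.

We use the notation
$$
w_t=\max_kp_{t,k}\in[0,1],\qquad W_t=\sum_{s\le t}w_s,\qquad M_t=\sum_{s\le t}\mathbb E_{s-1}w_s .
$$
The definitions give $\mu_t\le M_t$ and $W_t\le P_t\le n_eW_t$.

### A.1 Lemma 5 and Proof

**Lemma 5.** *Let $(X_t)$ be adapted with $|X_t|\le1$, and let $\eta\in(0,1)$. Put*
$$
S_t=\sum_{s\le t}X_s,\qquad \bar S_t=\sum_{s\le t}\mathbb E_{s-1}X_s,\qquad V_t=1+\frac13\sum_{s\le t}\big(X_s^2+2\,\mathbb E_{s-1}X_s^2\big).
$$
*With probability at least $1-\eta$, for all $t\ge1$,*
$$
|S_t-\bar S_t|\le\sqrt{2V_t\log(2t/\eta)}. \tag{3}
$$
*If every $X_t$ is nonnegative, then (3) implies*
$$
\Big|\sqrt{1+S_t}-\sqrt{1+\bar S_t}\Big|\le\sqrt{2\log(2t/\eta)}. \tag{4}
$$

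**Proof.** Every real $z$ satisfies Delyon's inequality $e^{z-z^2/6}\le1+z+z^2/3$. Indeed, $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$, and its derivative $z^3/(9+9z+3z^2)$ has the sign of $z$.

Take $z=\lambda X_t$ and use $1+v\le e^v$ to get
$$
\mathbb E_{t-1}\,e^{\lambda X_t-\lambda^2X_t^2/6}\le\exp\big(\lambda\,\mathbb E_{t-1}X_t+\lambda^2\,\mathbb E_{t-1}X_t^2/3\big).
$$
Thus $\exp\big(\lambda(S_t-\bar S_t)-\lambda^2(V_t-1)/2\big)$ is a supermartingale started at $1$, for every real $\lambda$. So is its average over a standard normal $\lambda$, which equals
$$
V_t^{-1/2}\exp\big((S_t-\bar S_t)^2/(2V_t)\big).
$$
Ville's inequality and $\sqrt{V_t}\le2t$ give (3).

If $0\le X_s\le1$, then $X_s^2\le X_s$, so $V_t\le1+\max(S_t,\bar S_t)$. Dividing (3) by $\sqrt{1+S_t}+\sqrt{1+\bar S_t}\ge\sqrt{V_t}$ gives (4). ∎

### A.2 Lemma 6 and Proof

**Lemma 6.** *Consider a run of the algorithm in which, for all $t\ge1$,*
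$$
\mathcal E(r)-\mathcal E^*\le\mathcal E_t(r)-\mathcal E_t(r^*)+\Delta_t\qquad\text{whenever } r,r^*\in\mathcal R_t. \tag{5}
$$
*Then the conclusions of Theorem 1 hold, and for all $T\ge1$,*
$$
M_T\le4\theta K_\ell\Big(\mathcal E^*T+\sum_{t=0}^{T-1}\Delta_t\Big). \tag{6}
$$

**Proof.** If $r^*\in\mathcal R_t$, then (5) at $r=r_t$ reads
$$
[\mathcal E(r_t)-\mathcal E^*]+[\mathcal E_t(r^*)-\mathcal E_t(r_t)]\le\Delta_t .
$$
Both brackets are nonnegative, so each is at most $\Delta_t$. The second shows that $r^*\in\mathcal R_{t+1}$, so $r^*$ is never discarded. The first is the claimed bound on $\mathcal E(r_t)$.

Every $r\in\mathcal R_{t+1}$ has $\mathcal E_t(r)-\mathcal E_t(r^*)\le\Delta_t$, so (5) gives $\mathcal E(r)\le\mathcal E^*+2\Delta_t$. This last bound also holds for $t=0$. Since $\mathcal E(r')\ge\mathcal E^*$ for all $r'$, the conclusions of Theorem 1 follow.

For $r\in\mathcal R_t$, Definition 2 and $\ell\ge0$ now give
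$$
\rho(r,r^*)\le K_\ell\big(\mathcal E(r)+\mathcal E^*\big)\le2K_\ell(\mathcal E^*+\Delta_{t-1}).
$$
Since $x_t$ is independent of the past, the triangle inequality and Definition 3 yield
$$
\mathbb E_{t-1}w_t\le2\,\mathbb E_x\max_{r\in\mathcal R_t}\max_k|\ell(r,x,k)-\ell(r^*,x,k)|\le4\theta K_\ell(\mathcal E^*+\Delta_{t-1}).
$$
Adding these bounds for $t\le T$ proves (6). ∎

### A.3 Proof of Theorems 1 and 4

**The deviation bound.** Fix $r\in\mathcal R$. Let $I_t$ be the indicator that $r,r^*\in\mathcal R_t$, which is known before round $t$, and set
$$
X_t=q_{\min}\,I_t\,\big(\widehat{\mathsf L}_t(r)-\widehat{\mathsf L}_t(r^*)\big).
$$
When $I_t=1$, we have $|\ell(r,x_t,k)-\ell(r^*,x_t,k)|\le p_{t,k}$ for every $k$. Hence
$$
|X_t|\le Q_t,\qquad \mathbb E_{t-1}X_t=q_{\min}\,I_t\,\big(\mathcal E(r)-\mathcal E^*\big).
$$
For the second identity, note that expert $k$ is queried with probability $q_{t,k}p_{t,k}$, and that its loss difference is zero if $p_{t,k}=0$.

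It follows that $V_t\le U_t:=1+\max(\tau_t,\mu_t)$. Also, $I_t=1$ implies $I_s=1$ for all $s\le t$. Apply (3) with $\eta=\delta/(2|\mathcal R|)$ to each $r$. With probability at least $1-\delta/2$, for all $t$ and whenever $r,r^*\in\mathcal R_t$,
$$
\mathcal E(r)-\mathcal E^*\le\mathcal E_t(r)-\mathcal E_t(r^*)+\frac{\sqrt{2U_t\log(4t|\mathcal R|/\delta)}}{t\,q_{\min}}. \tag{7}
$$

**Fixed threshold.** Since $U_t\le2t$, the last term of (7) is at most the threshold (1). So Lemma 6 applies and gives Theorem 1. As $\sqrt t\,\Delta_t$ is nondecreasing,
$$
\sum_{t=0}^{T-1}\Delta_t\le1+2T\Delta_T\le3T\Delta_T .
$$
Together with (6) and $\mu_T\le M_T$, this is Theorem 4(a).

**Adaptive threshold.** Put $u_t=\sqrt{1+M_t}$. Apply (4) to $(Q_t)$ and to $(w_t)$, each with $\eta=\delta/4$. Since $\log(8t/\delta)\le2a_t$ and $\mu_t\le M_t$, we obtain, for all $t$,
$$
\sqrt{U_t}\le u_t+2\sqrt{a_t},\qquad \big|u_t-\sqrt{1+W_t}\big|\le2\sqrt{a_t}. \tag{8}
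$$
With probability at least $1-\delta$, both (7) and (8) hold, and we work on this event.

Since $W_t\le P_t$ and $a_t\ge1$, (8) gives $\sqrt{U_t}\le\sqrt{P_t}+5\sqrt{a_t}$. Moreover $\log(4t|\mathcal R|/\delta)\le b_t$. So the last term of (7) is at most the threshold (2). Lemma 6 applies again and gives Theorem 1.

It remains to count the queries. The sequence $t\Delta_t$, $t\ge1$, is nondecreasing and at least $1$, so
$$
\sum_{t=0}^{T-1}\Delta_t\le(2+\log T)\,T\Delta_T .
$$
By (8) and $P_T\le n_eW_T$, we also have $\sqrt{P_T}+6\sqrt{a_T}\le\sqrt{n_e}\,(u_T+8\sqrt{a_T})$. Substituting these two bounds into (6) gives the quadratic inequality
$$
u_T^2\le G_Tu_T+C,\qquad C=1+4\theta K_\ell\mathcal E^*T+8G_T\sqrt{a_T}.
$$
Hence $u_T\le G_T+\sqrt C$. Using (8), $a_T\ge1$ and $8G_T\sqrt{a_T}\le(G_T+2\sqrt{a_T})^2$, we conclude that
$$
\sqrt{\tau_T}\le u_T+2\sqrt{a_T}\le\sqrt{4\theta K_\ell\mathcal E^*T}+2G_T+5\sqrt{a_T}.
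$$
Squaring, with $(\alpha+\beta+\gamma)^2\le2\alpha^2+4\beta^2+4\gamma^2$, proves Theorem 4(b). ∎

**Remark.** Freedman's inequality produces an extra deviation term of order $b_t/t$. The proof in Appendix F of DeSalvo et al. absorbs it into (2), which is justified only when $b_t$ is not much larger than $P_t+a_t$. Inequality (7) has no such term, so threshold (2) is valid as written, however large $\mathcal R$ is.

## Appendix B. Single-Stage and High-Probability Bounds

**Single-stage deferral.** The single-stage algorithm of DeSalvo et al. (Appendix E) uses the fixed threshold and adds an index $k=0$ for predicting directly. This index has loss $\ell(h,x,y)$, cost $c_0=0$ and $p_{t,0}=1$, and selecting it is not counted as a query. The sums defining $\mathsf L$, $\rho$ and $K_\ell$ include $k=0$, while the maxima defining $\theta$ and $w_t$ range over $k\ge1$.

Lemma 6 is unchanged. In Appendix A.3, the formula for $\mathbb E_{t-1}X_t$ still holds, and $|X_t|\le1$ gives $V_t\le2t$. The fixed-threshold argument needs nothing more. Theorem 1 for that threshold and Theorem 4(a) therefore hold in the single-stage setting as well.

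**Realized queries with the fixed threshold.** The proof of Theorem 4(a) spends only $\delta/2$ of the failure probability. Spending the rest on (3) for the sequence $(Q_t)$ gives
$$
\tau_T\le\mu_T+2\sqrt{T\log(4T/\delta)}\qquad\text{for all }T\ge1 .
$$
If $\rho(r,r^*)=0$ for every $r$, then almost surely no query is made. Otherwise, Definition 3 at some $\epsilon=\rho(r,r^*)>0$ gives $\theta\ge1/n_e\ge q_{\min}$, so $\theta K_\ell/q_{\min}\ge1$. In either case, the bound of Theorem 4(a) also holds for the realized count $\tau_T$, with the constant $3$ replaced by $4$.
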